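\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\mis}{\mathcal{M}}

\title{Sharp Sparsity Thresholds and Error Rates for Doubled and Higher-Order Adjacency Spectral Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubled Adjacency Spectral Embedding (DASE) clusters a directed network using the singular vectors of its squared adjacency matrix. Park, Nunes and Roy proposed it for sparse networks, but their consistency theorem requires degrees proportional to the number of nodes $N$. We analyse the embedding given by any power $m\ge2$, without trimming or regularisation, in a directed stochastic block model with degrees of order $\Delta$. For fixed $m$, the embedding has a sharp consistency threshold at an explicit multiple of $(\log N/\log\log N)^{2/(m+2)}$. Above it, $k$-means misclusters at most $N\exp\{-(1-o(1))J\Delta\}$ nodes. The exponent $J$ is explicit, and it is exact when all block probabilities are positive, which determines the threshold for exact recovery. For invertible block matrices, doubling works at degrees smaller by a factor of at least $\sqrt2$ than those the ordinary adjacency embedding needs. Every further power lowers the order of the threshold, and $m=\lceil\log\log N\rceil$ gives the same rate whenever $\Delta\to\infty$. The main new ingredient is an asymptotic formula for the norms of powers of the centred adjacency matrix. We specialise the results to core-periphery networks.
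\end{abstract}

\noindent\textbf{Keywords:} Adjacency Spectral Embedding; community detection; core-periphery networks; directed networks; sparse random matrices.

\section{Introduction}

Networks of citations, hiring or flights are directed and sparse, and their analysis often begins by grouping nodes with similar connections. A standard method is Adjacency Spectral Embedding (ASE), which applies $k$-means to the leading singular vectors of the adjacency matrix $A$ \citep{sussman}. In stochastic block models, methods of this type are well understood when the degree scale $\Delta$ is at least of order $\log N$ \citep{lei,afwz}.

Sparser graphs contain nodes of degree about $\ell_N=\log N/\log\log N$. These create singular values of order $\sqrt{\ell_N}$ \citep{ks,bbk}, which overtake the informative ones when $\Delta$ falls below that order. The sharpest results for sparse graphs therefore first delete or downweight high-degree nodes. After such a step, and for every $\Delta\to\infty$, \citet{zhang} obtained the exact error exponent of spectral clustering in the undirected planted partition model. For undirected models of full rank, \citet{zhou} matched the oracle error by applying a likelihood rule to a regularised embedding.

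\citet{park} proposed instead to embed $A^2$, a method they call DASE, and suggested higher powers as an extension. Their main theorem concerns directed graphs with a fixed matrix of connection probabilities, so that $\Delta$ is of order $N$. It bounds the number of misclustered nodes by $O(N^{-2}\log N)$, which means exact recovery for large $N$. More recently, \citet{aalipur} proved exact recovery in directed models by neighbourhood smoothing. They allow a growing number of blocks, but need degrees of order $N^{3/4}(\log N)^{1/4}$.

In this article we determine how sparse a directed graph may be for the embedding of $A^m$ to work, and how accurate the resulting clustering is. For DASE, the required degree falls from order $N$ to an explicit multiple of $\sqrt{\ell_N}$, and the error has an explicit exponential rate. For $m\ge3$ the same rate holds down to order $\ell_N^{2/(m+2)}$, where ASE provably fails. A slowly growing power removes the restriction altogether. To our knowledge, this is the first exponential error bound for a spectral embedding of the unregularised adjacency matrix that holds for arbitrarily slowly diverging degrees.

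The closest earlier idea is due to \citet{bcn} and \citet{cs}. They showed that the \emph{eigenvectors} of a sparse non-symmetric matrix resist high degrees, even when its singular vectors do not. \citet{cs} compute limiting overlaps at bounded degree and remark that these tend to one as the degree grows. Their analysis uses powers of logarithmic length, and gives neither thresholds for fixed powers nor misclustering exponents. For undirected graphs, matrix powers were used by \citet{mz} in dense models, and thresholded powers by \citet{abrs} for weak recovery.

Section~\ref{sec:back} sets out the model and the clustering criterion. Section~\ref{sec:main} describes the algorithm and states the results, first for general and then for core-periphery graphs. Section~\ref{sec:conc} concludes, and Appendix~\ref{app} contains the proofs.

\section{Background}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $Y_i$ for row $i$ of a matrix $Y$. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.

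\subsection{Stochastic Block Modelling Framework}

Node $i\in[N]$ has a label $\theta_i\in[K]$, and $Z\in\{0,1\}^{N\times K}$ is the membership matrix. Given $B\in[0,1]^{K\times K}$ and $\rho=\rho_N\in(0,1]$, the directed stochastic block model \citep{holland} has $A_{ii}=0$ and independent entries
\[
A_{ij}\sim\mathrm{Bernoulli}(\rho B_{\theta_i\theta_j}),\qquad i\ne j.
\]
We put $\Delta=N\rho$, $Q=\rho ZBZ^\top$ and $E=A-Q$. The labels are deterministic, and independently drawn labels are covered by conditioning. The setting of \citet{park} is $\rho=1$.

\subsection{Measuring Performance of Clustering}

For an embedding $\hat W$ with $N$ rows, $k$-means returns centres and labels
\begin{equation}\label{eq:km}
(\hat\nu,\hat\theta)\in\arg\min_{\nu,\vartheta}\sum_{i=1}^N\|\hat W_i-\nu_{\vartheta_i}\|^2,\qquad \vartheta\in[K]^N .
\end{equation}
The number of misclustered nodes is $\mis=\min_\varpi|\{i:\varpi(\hat\theta_i)\neq\theta_i\}|$, where $\varpi$ ranges over the permutations of $[K]$. Exact recovery means that $\mis=0$ w.h.p.

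\subsection{Core-periphery Graphs}

As in \citet{park}, a core-periphery graph has $K=2$, with block $1$ as the core. We take all probabilities to be positive:
\begin{equation}\label{eq:cp}
B=\begin{bmatrix}p&q\\ r&s\end{bmatrix},\qquad 0<s<q,r<p .
\end{equation}

\section{Graph Clustering with Powers of the Adjacency Matrix}\label{sec:main}

\subsection{The Clustering Algorithm}

Algorithm~\ref{alg} is ASE when $m=1$. When $m=2$ it is the procedure in Theorem~1 of \citet{park}, which uses unscaled singular vectors. We consider only directed graphs, since taking powers of a symmetric matrix does not change its leading singular subspaces.

\begin{algorithm}[H]
\caption{Clustering with the $m$-th power of the adjacency matrix}\label{alg}
\textbf{Input}: adjacency matrix $A$, number of clusters $K$, dimension $d$, power $m$\\
\textbf{Output}: labels $\hat\theta\in[K]^N$
\begin{algorithmic}[1]
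\State Compute the rank-$d$ truncated singular value decomposition $\hat U\hat\Sigma\hat V^\top$ of $A^m$.
\State Form $\hat W=[\hat U\,|\,\hat V]\in\mathbb R^{N\times2d}$.
\State Cluster the rows of $\hat W$ by \eqref{eq:km}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Properties of the Algorithm}

\subsubsection{Notation and Assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{a1}
$K\ge2$ and $B$ are fixed, the proportion of nodes in block $a$ tends to $\pi_a>0$, and $\Delta\to\infty$. We write $\Pi=\mathrm{diag}(\pi_1,\dots,\pi_K)$.
\end{assumption}
\begin{assumption}\label{a2}
$\mathrm{rank}(B\Pi B)=\mathrm{rank}(B)=d$.
\end{assumption}
\begin{assumption}\label{a3}
No two blocks have both the same row and the same column of $B$.
\end{assumption}

The last two are implied by the hypotheses of \citet{park}. Assumption~\ref{a2} ensures that every power of $T=\Pi^{1/2}B\Pi^{1/2}$ has rank $d$.

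\paragraph{The thresholds.}
Let $w_j^+=(B\Pi)^j\mathbf 1$ and $w_j^-=(B^\top\Pi)^j\mathbf 1$. For $m\ge2$ define $\kappa_m>0$ by
\[
\kappa_m^2=\max\{w_i^-(a)\,w_j^+(b):\ i,j\ge0,\ i+j=m-2,\ (B^2)_{ab}>0\},
\]
so that $\kappa_2=1$. For $j\le d$ put
\begin{equation}\label{eq:thr}
\Delta_{1,j}=\frac{\sqrt{2\ell_N}}{\sigma_j(T)},\qquad
\Delta_{m,j}=\left(\frac{(m+2)\,\kappa_m\,\ell_N}{2m\,\sigma_j(T^m)}\right)^{2/(m+2)}\quad(m\ge2).
\end{equation}

\paragraph{The exponent.}
Choose $\su,\sv\in\mathbb R^{K\times d}$ with the column spaces of $B$ and $B^\top$, respectively, and with $\su^\top\Pi\su=\sv^\top\Pi\sv=I$. The population centres $\mu_a=(\su_a,\sv_a)$ are distinct by Assumption~\ref{a3}. By Assumption~\ref{a2}, there are unique $\ff,\fg\in\mathbb R^{K\times d}$, with the column spaces of $\su$ and $\sv$, such that $B\Pi\ff=\su$ and $B^\top\Pi\fg=\sv$. For $a\ne b$ let
\[
\alpha_c=\langle \ff_c,\su_b-\su_a\rangle,\qquad \beta_c=\langle \fg_c,\sv_b-\sv_a\rangle,\qquad \gamma_{ab}=\tfrac12\|\mu_b-\mu_a\|^2 .
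\]
With $\phi(x)=e^x-1-x$, define
\begin{equation}\label{eq:J}
\psi_{ab}(t)=\sum_{c=1}^K\pi_c\{B_{ac}\,\phi(t\alpha_c)+B_{ca}\,\phi(t\beta_c)\},\qquad
J=\min_{a\ne b}\ \sup_{t\ge0}\ \{t\gamma_{ab}-\psi_{ab}(t)\}.
\end{equation}
We have $J>0$ because $\psi_{ab}'(0)=0$. Also $J\le2$, since $\phi(x)\ge-1-x$ gives $t\gamma_{ab}-\psi_{ab}(t)\le 2+t(\|\mu_b\|^2-\|\mu_a\|^2)/2$.

\subsubsection{Consistency of Clustering}

\begin{theorem}\label{thm:main}
There is a constant $C_*=C_*(B,\pi)$ with the following property. Fix $\varepsilon,\delta\in(0,1)$, and suppose that either
\begin{itemize}
\item[(C1)] $m\ge2$ is fixed and $\Delta\ge(1+\varepsilon)\Delta_{m,d}$; or
\item[(C2)] $m=m_N\ge2$ is any sequence and $\Delta\ge C_*(\log N)^{2/(m+2)}$.
\end{itemize}
Then the output of Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item[(a)] W.h.p., $\mis\le N\exp\{-(1-\delta)J\Delta\}$.
\item[(b)] If $B$ has positive entries and $J\Delta\le(1-\varepsilon)\log N$, then w.h.p.\ $\mis\ge N\exp\{-(1+\delta)J\Delta\}$.
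\item[(c)] If $\Delta/\log N\to\infty$, then $\mathbb P(\mis>0)=O(N^{-D})$ for every $D>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It also covers any constant-factor approximate solution of \eqref{eq:km} that assigns each node to a nearest centre.

Part (c), with $m=2$ and $\rho=1$, contains the conclusion of Theorem~1 of \citet{park} for large $N$. We do not rely on their argument, which applies Hoeffding's inequality to products that share edges. For positive $B$, parts (a) and (b) place the exact recovery threshold of the algorithm at $\Delta=(\log N)/J$. If $m\ge\log\log N$, then $(\log N)^{2/(m+2)}\le e^2$, so (C2) holds whenever $\Delta\to\infty$.

The exponent $J$ does not depend on $m$, and it reflects the Euclidean geometry of $k$-means. The benchmark for arbitrary methods is the Chernoff--Hellinger divergence \citep{as,zl}
\[
J_*=\min_{a\ne b}\max_{t\in[0,1]}\sum_{c=1}^{2K}\big\{(1-t)\lambda_{ac}+t\lambda_{bc}-\lambda_{ac}^{1-t}\lambda_{bc}^{t}\big\},\qquad \lambda=[B\Pi\,|\,B^\top\Pi].
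\]
When $\rho\to0$, this is the error exponent of the best classifier that knows $B$ and all other labels. It can be reached from the same embedding. The rule below follows the idea, used by \citet{zhou} for a regularised symmetric matrix, of reconstructing block counts from spectral coordinates.

Let $d=K$, and split each centre as $\hat\nu_a=(\hat\nu_a^+,\hat\nu_a^-)$. Let $\hat\lambda_{ac}^+$ and $\hat\lambda_{ac}^-$ be the average numbers of out- and in-neighbours in estimated class $c$ of a node in estimated class $a$, and put $\hat\lambda=[\hat\lambda^+\,|\,\hat\lambda^-]$. Apply the two linear maps defined by $\hat\nu_a^\pm\mapsto\hat\lambda_a^\pm$, $a\in[K]$, to the two halves of $\hat W_i$, obtaining $y_i\in\mathbb R^{2K}$. Give node $i$ a label $a$ that maximises $\sum_c(y_{ic}\log\hat\lambda_{ac}-\hat\lambda_{ac})$.

\begin{corollary}\label{cor:opt}
Let $B$ be invertible with positive entries, and assume (C1) or (C2). For every $\delta>0$, w.h.p.\ this rule is well defined and misclusters at most $N\exp\{-(1-\delta)J_*\Delta\}$ nodes.
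\end{corollary}

The proof is in Appendix~\ref{app:opt}. Methods that begin by regularising the graph are already known to reach this benchmark. The corollary shows that taking a power can replace that step.

\subsubsection{Sharpness of the Sparsity Threshold}

\begin{theorem}\label{thm:conv}
Fix $m\ge1$ and $\varepsilon\in(0,1)$, and let $\Delta\ge(\log N)^\varepsilon$.
\begin{itemize}
\item[(a)] Let $u,v$ be a pair of unit singular vectors of $Q^m$ for $\sigma_d(Q^m)$. If $\Delta\le(1-\varepsilon)\Delta_{m,d}$, then $\|\hat U^\top u\|+\|\hat V^\top v\|\to0$ in probability. Under (C1), both norms tend to $1$ in probability.
\item[(b)] If $\Delta\le(1-\varepsilon)\Delta_{m,1}$, then w.h.p.\ $\mis\ge(\min_a\pi_a-o(1))N$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For $m\ge2$, the value $\Delta_{m,d}$ is thus the sharp threshold for consistency of the embedding. For consistency of the clustering its order is sharp in every model, and its constant is sharp when $d=1$. Both theorems rest on the next result, proved in Appendix~\ref{app:norm}.

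\begin{proposition}\label{prop:norm}
(a) There is a constant $C$ such that w.h.p., for all $m\ge1$ simultaneously,
\[
\|E^m\|\le(C\sqrt\Delta)^m\Big(1+\frac{\log N}{\Delta}\Big).
\]
(b) Fix $m\ge2$, $j\ge1$ and $\varepsilon>0$. Let $(\log N)^\varepsilon\le\Delta\le(\log N)^{1-\varepsilon}$, and put
\[
L=\frac{\log N}{\log(\Delta^{-1}\log N)},\qquad \Gamma=L\Delta^{(m-2)/2}.
\]
Then w.h.p.
\[
\|E^m\|=\big(\tfrac12\kappa_m+o(1)\big)\Gamma,\qquad \sigma_j(A^m)\ge\big(\tfrac12\kappa_m-o(1)\big)\Gamma,\qquad\sigma_j(A)\ge(1-o(1))\sqrt L .
\]
\end{proposition}

Here $L$ is asymptotically the largest degree. In an undirected graph, a walk can return to a high-degree node at every second step, which gives a norm of order $L^{m/2}$. A directed walk typically passes through such a node only once. The worst case is a node with $L/2$ incoming and $L/2$ outgoing edges. Two steps then contribute $L/2$, and each other step contributes a factor of order $\sqrt\Delta$.

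\subsubsection{Consistency Results for Core-periphery Graphs}

\begin{corollary}\label{cor:cp}
Let $B$ be as in \eqref{eq:cp}, and let $\Delta=x\sqrt{\ell_N}$ for a fixed $x>0$.
\begin{itemize}
\item[(a)] Suppose that $ps\ne qr$. If $x>x_2:=\sigma_2(T^2)^{-1/2}$, then DASE has $\mis=N\exp\{-(1+o(1))J\Delta\}$ w.h.p. If $x<x_1:=\sqrt2/\sigma_2(T)$, then ASE is asymptotically orthogonal to the second population singular vectors. Moreover, $x_1\ge\sqrt2\,x_2$.
\item[(b)] Suppose that $q=r=\sqrt{ps}$, and put $\sigma=\pi_1p+\pi_2s$. W.h.p., DASE has $\mis=N\exp\{-(1+o(1))J\Delta\}$ if $\sigma x>1$, and misclusters a positive fraction of the nodes if $\sigma x<1$. ASE misclusters a positive fraction w.h.p.\ whenever $\sigma x<\sqrt2$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:cp}. The corollary exhibits a range of degrees in which DASE succeeds and ASE fails, which a comparison of upper bounds cannot do.

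\section{Conclusion}\label{sec:conc}

In a directed block model, raising the adjacency matrix to the power $m\ge2$ moves the sparsity threshold of its embedding to order $\ell_N^{2/(m+2)}$. Above this threshold, all such powers satisfy the same exponential error bound. The results are asymptotic, with $K$ and $B$ fixed. Weak signals and growing numbers of blocks are not treated. When $\Delta_{m,1}<\Delta<\Delta_{m,d}$, the embedding loses a direction, and we have not determined when the remaining directions suffice for $k$-means.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theoretical Results}\label{app}

\paragraph{Additional notation.}
Put $M=A/\Delta$, $P=Q/\Delta$, $X=E/\Delta$ and $\tau=\min(\Delta,\log N)$. The degree of a node is the sum of its in- and out-degrees. Distances and components ignore directions, and two reciprocal edges count as distinct. The constants $C,c>0$ may change from line to line. They may depend on $B$, $\pi$ and other fixed parameters, but not on $N$, and they depend on $m$ only where $m$ is fixed. We always take $N$ large.

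We use Theorem~2.1 of \citet{llv}. Let $G$ be the adjacency matrix of an undirected graph on $n$ nodes with independent edges of probabilities $p_{ij}$, let $d_0=n\max p_{ij}$, and let $D\ge1$. The theorem states that the following holds with probability at least $1-n^{-D}$. If the weights of the edges incident to any set of at most $10n/d_0$ nodes are reduced arbitrarily, giving a matrix $G'$ with maximum degree $d'$, then $\|G'-\mathbb EG\|\le CD^{3/2}(\sqrt{d_0}+\sqrt{d'})$.

We apply this to the bipartite graph with biadjacency matrix $A$, noting that $\|\mathbb EA-Q\|\le1$. With no reweighting, and a Chernoff bound for the degrees, it gives
\begin{equation}\label{eq:dense}
\mathbb P(\|E\|>C_D\sqrt\Delta)=O(N^{-D})\qquad\text{if }\Delta\ge\log N .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:norm}}\label{app:norm}

\subsubsection{Counting Walks}

We begin with a counting lemma in the style of \citet{fk}. An entry of a word (a product) in the letters $E,E^\top$ is a sum over walks. A step from $x$ to $y$ \emph{uses} the directed edge $e=(x,y)$ if its letter is $E$, and $e=(y,x)$ if its letter is $E^\top$. It contributes the factor $E_e$. A \emph{system} consists of $h$ walks from a common root, read one after another, with prescribed letters and $n$ steps in total.

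A step is \emph{fresh} if it reaches a node not visited before. The edges used by the $v$ fresh steps form a rooted tree. All other edges used, including loops and reversals of tree edges, are \emph{surplus} edges. Let $\chi$ be their number. A step that is not fresh is either an \emph{up} step (along a tree edge towards the root), a \emph{down} step (along a tree edge away from the root) or a surplus step. Within a walk, a down step never directly follows a fresh step.

A \emph{run} is a maximal sequence of consecutive down steps of one walk. It is \emph{free} if the subtree rooted at its last node contains no endpoint of a surplus edge. Let $R$ be the number of free runs. A system is \emph{admissible} if it uses every tree edge at least twice, and in that case $v\le n/2$.

\begin{lemma}\label{lem:count}
Fix $C_0$. Consider any family of systems with a given root, given letters and $n\le C_0\log N$. Let $\Omega$ be the sum of $|\mathbb E\prod E_e|$ over the family.
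\begin{itemize}
\item[(i)] In every system, $R$ is at most $h$ plus the number of changes of letter within walks.
\item[(ii)] If $\Delta\le\log^2N$, then $\Omega\le C^n\max\Delta^vn^R$, where the maximum is over the admissible systems in the family.
\item[(iii)] If $\Delta>\log^2N$, then $\Omega\le(C\Delta^{3/4})^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After a free run, the walk takes zero or more fresh steps, and then either ends or takes an up step. That up step uses the same directed edge as the preceding step, in the opposite sense, so the letter changes there. Different free runs give different ends or changes.

(ii) Only admissible systems contribute, and each contributes at most $\rho^{v+\chi}$. Order the children of each tree node by their time of discovery. A system is determined by the following data:
\begin{itemize}
\item the unlabelled ordered tree (at most $4^v$ choices) and its labels (at most $N^v$);
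\item the surplus edges (at most $(n+1)^{2\chi}$);
\item the type of each step, recording for down steps whether the run is free (at most $5^n$);
\item the edge used by each surplus step ($\chi$ choices each);
\item the last node of each free run (at most $n$ each);
\item for each other run, an endpoint of a surplus edge in the subtree of its last node (at most $2\chi$ each).
\end{itemize}
Indeed, a fresh step goes to the first unvisited child, and an up step goes to the parent. A run that is not free travels a known number of steps towards the named endpoint. Since $(n+1)^2\rho\le N^{-1/2}$ and $N\ge e^{n/C_0}$,
\[
\sum_{\chi\ge0}\big((n+1)^2\rho\big)^\chi(2\chi+1)^n\le\sum_{\chi\ge0}N^{-\chi/4}\big((2\chi+1)e^{-\chi/(4C_0)}\big)^n\le C^n .
\]
Summing over the at most $(n+1)^2$ values of $(v,R)$ proves (ii).

(iii) A step that is not fresh has at most $n$ possible destinations, and $n\le C_0\sqrt\Delta$. Hence $\Omega\le2^n\max_{v\le n/2}\Delta^vn^{n-v}\le(C\Delta^{3/4})^n$.
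\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}(a)]
By \eqref{eq:dense} we may assume $\Delta\le\log N$. Let $m\le m_0=\lceil\log N\rceil$, $t=\lceil(\log N)/m\rceil$ and $n=2mt$, so that $2\log N\le n\le5\log N$. Expand $\mathrm{tr}\,(E^m(E^\top)^m)^t$ over closed walks. Lemma~\ref{lem:count}(i) gives $R\le2t$.

The last edge of a free run is the only used edge that joins the subtree below it to the remaining nodes. A closed walk therefore crosses it equally often in both senses. If it is the last edge of $j$ free runs, it is used at least $2(j+1)$ times. Thus $2v+2R\le n$ for admissible walks, and Lemma~\ref{lem:count}(ii) gives
\[
\mathbb E\|E^m\|^{2t}\le NC^n\Delta^{n/2}(1+n/\Delta)^{2t}.
\]
By Markov's inequality, $\|E^m\|\le(eC\sqrt\Delta)^m(1+n/\Delta)$ except with probability $Ne^{-n}\le1/N$. A union bound covers all $m\le m_0$. For larger $m$, split $E^m$ into powers $E^{m_0}$ and one remaining power, and use $1+(\log N)/\Delta\le2^{m_0}$.
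\end{proof}

\subsubsection{The Upper Bound in Part (b)}

Let $m$ be fixed and $(\log N)^\varepsilon\le\Delta\le(\log N)^{1-\varepsilon}$. Then $L$ is of order $\ell_N$, and
\begin{equation}\label{eq:scales}
\Delta=o(L),\qquad\log N=o(L\Delta),\qquad L\log(L/\Delta)=(1+o(1))\log N .
\end{equation}
A given node has degree at least $k$ with probability at most $(2e\Delta/k)^k$. So w.h.p.\ all degrees are at most $(1+o(1))L\le\log N$.

Fix $\delta\in(0,1]$. In this subsection $C$ does not depend on $\delta$, while $C_\delta$ and $c$ may. Call a node of block $a$ \emph{atypical} if, for some block $b$, it has more than $\Delta(\pi_bB_{ab}+\delta)$ out-neighbours or more than $\Delta(\pi_bB_{ba}+\delta)$ in-neighbours in $b$. By the inequalities of Bernstein and Markov, w.h.p.\ there are at most $Ne^{-c\Delta}$ atypical nodes. Let $A_0$ be obtained from $A$ by deleting all edges at these nodes. The theorem of \citet{llv} gives, w.h.p.,
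\begin{equation}\label{eq:trim}
\|A_0-Q\|\le C\sqrt\Delta .
\end{equation}
Let $\mathcal G'$ be the subgraph induced by the nodes within distance $m$ of an atypical node. Let $A'$ be its adjacency matrix, padded with zeros.

\begin{lemma}\label{lem:comp}
W.h.p., each component of $\mathcal G'$ has at most as many edges as nodes, and the degrees of its atypical nodes sum to at most $C_\delta\log N$.
\end{lemma}

\begin{proof}
Take a component with $t$ atypical nodes. Cover it by a breadth-first forest of depth at most $m$ rooted at these nodes, and add $t-1$ edges to form a spanning tree. Keep only the roots, the added edges, and the forest paths from the ends of these edges to the roots. This leaves a tree on at most $(2m+1)t$ nodes that contains all $t$ atypical nodes. If the component has more edges than nodes, we can also keep two edges outside the spanning tree, together with their forest paths. We then obtain a tree on at most $7mt$ nodes with two extra edges.

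By Cayley's formula, the expected number of trees in the graph with $n$ nodes and a marked subset is at most $N(C\Delta)^n$. With two extra edges, it is at most $N^{-1}(C\Delta)^{n+2}$.

Condition on the presence of one such subgraph, with $t$ marked nodes and $n\le7mt$. Suppose that all marked nodes are atypical. Then for one of $(2K)^t$ choices of a neighbour count at each of them, the sum of these counts exceeds its unconditional mean by $\delta\Delta t/2$. This sum is a combination of independent edge indicators with weights at most $2$. Its mean is at most $\Delta t$, and the conditioning fixes only $O(t)$ indicators. By Bernstein's inequality, the conditional probability that all marked nodes are atypical is at most $e^{-c\Delta t}$.

Since $(C\Delta)^{7m+2}=e^{o(\Delta)}$, summing over $n$ and $t\ge1$ excludes components with more edges than nodes. Summing over $t>C_\delta(\log N)/\Delta$ excludes components with that many atypical nodes. For smaller $t$, the expected number of marked trees is $N^{1+o(1)}$. Given one of them, the degree sum of its marked nodes has mean $O(\log N)$. By a Chernoff bound, this sum exceeds a sufficiently large multiple of $\log N$ with probability at most $N^{-2}$.
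\end{proof}

\paragraph{Reduction to $\mathcal G'$.}
Put $H=A-A_0$. The matrix $E^m-(A_0-Q)^m-(A^m-A_0^m)$ is a signed sum of the words of length $m$ in $A_0,H,Q$ that contain both $H$ and $Q$. Each has a factor $HA_0^jQ$ or $QA_0^jH$. This factor has at most $2Ne^{-c\Delta}\log N$ non-zero rows or columns, respectively, and its entries are at most $\rho(\log N)^m$. Its Frobenius norm is thus at most $e^{-c\Delta/2}(\log N)^{O(1)}$. Every other letter has norm at most $\log N$, so each word has norm $o(1)$.

A walk of length $m$ that meets an atypical node stays in $\mathcal G'$. Hence $0\le A^m-A_0^m\le A'^m$ entrywise. With \eqref{eq:scales} and \eqref{eq:trim}, this gives
\begin{equation}\label{eq:red}
\|E^m\|\le\|A'^m\|+o(\Gamma).
\end{equation}

\paragraph{Splitting the walks.}
We now use a decomposition similar to the one behind the inequality of \citet{haagerup}. By Lemma~\ref{lem:comp}, each component of $\mathcal G'$ is a tree or has a single cycle. We can therefore assign each edge to one of its endpoints so that no node receives two edges. Write $A'=F_-+F_+$, where $F_-$ contains the edges assigned to their tails and $F_+$ those assigned to their heads. Then $F_+F_-=0$, and so
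\begin{equation}\label{eq:split}
A'^m=\sum_{k=0}^mF_-^kF_+^{m-k}.
\end{equation}
Each row of $F_-^k$ and each column of $F_+^k$ has at most one non-zero entry, which equals $1$. Consequently
\[
(F_-^k)^\top F_-^k=\mathrm{diag}(n_k^-),\qquad F_+^k(F_+^k)^\top=\mathrm{diag}(n_k^+),
\]
where $n_k^-(x)$ counts the $F_-$-walks of length $k$ into $x$, and $n_k^+(x)$ counts the $F_+$-walks of length $k$ out of $x$. If $I_S$ is the coordinate projection onto a set $S$ of nodes, it follows that
\begin{equation}\label{eq:diag}
\|F_-^kI_SF_+^{l}\|^2=\max_{x\in S}n_k^-(x)\,n_l^+(x).
\end{equation}

For $1\le k\le m$ we claim that
\begin{equation}\label{eq:nk}
n_k^+(x)\le\Delta^{k-1}\sum_{y:\,x\to y}\big(w_{k-1}^+(\theta_y)+C\delta\big)+o(L\Delta^{k-1}).
\end{equation}
The first term bounds the number of walks with no atypical interior node. In any other walk, consider the last atypical interior node and its position. These determine the earlier part of the walk, since each node is the head of at most one edge of $F_+$. By Lemma~\ref{lem:comp}, there are at most $C_\delta\log N$ choices for this node together with the next edge. There are at most $C\Delta^{k-2}$ choices for the rest. Now \eqref{eq:scales} proves \eqref{eq:nk}. The analogous bound holds for $n_k^-$, with in-neighbours and $w^-_{k-1}$. In particular, $n_k^\pm\le CL\Delta^{k-1}$.

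The terms $k=0$ and $k=m$ of \eqref{eq:split} therefore have norm at most $C(L\Delta^{m-1})^{1/2}=o(\Gamma)$. Let $S$ be the set of nodes of degree at least $\delta L$, and put $\Phi_k=F_-^kI_SF_+^{m-k}$ for $1\le k\le m-1$. By \eqref{eq:diag} and \eqref{eq:nk},
\[
\|F_-^kF_+^{m-k}-\Phi_k\|\le C\delta\Gamma,\qquad\|\Phi_k\|\le(\tfrac12\kappa_m+C\delta)\Gamma .
\]
The second bound uses two facts: $y\to x\to y'$ implies $(B^2)_{\theta_y\theta_{y'}}>0$, and the product of the in- and out-degrees of $x$ is at most $(1+o(1))L^2/4$.

\paragraph{Almost orthogonality.}
The nodes of $S$ are atypical, so each component contains at most $C_\delta\log\log N$ of them. Hence $\|I_SF_\pm^jI_S\|^2\le C_\delta\log\log N$. For $k<l$,
\begin{align*}
\Phi_k^\top\Phi_l&=(F_+^{m-k})^\top\mathrm{diag}(n_k^-)\,(I_SF_-^{l-k}I_S)\,F_+^{m-l},\\
\Phi_k\Phi_l^\top&=F_-^k\,(I_SF_+^{l-k}I_S)\,\mathrm{diag}(n_{m-l}^+)(F_-^l)^\top .
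\end{align*}
Both have norm at most $C_\delta\Gamma^2\Delta^{-(l-k)/2}\sqrt{\log\log N}=o(\Gamma^2)$. The Cotlar--Stein inequality
\[
\Big\|\sum_k\Phi_k\Big\|\le\max_k\sum_l\max\big(\|\Phi_k^\top\Phi_l\|,\|\Phi_k\Phi_l^\top\|\big)^{1/2}
\]
now yields $\|A'^m\|\le(\frac12\kappa_m+C\delta)\Gamma$. Since $\delta$ is arbitrary, \eqref{eq:red} proves the upper bound. \qed

\subsubsection{The Lower Bounds in Part (b)}

Choose $i+i'=m-2$ and blocks $a,b,e$ with $\kappa_m^2=w_i^-(a)w_{i'}^+(b)$ and $B_{ae}B_{eb}>0$. Fix $\delta\in(0,1)$, and let $h=\lfloor(1-\delta)L/2\rfloor$. Reserve a set $V_0$ of $\lfloor N/\log N\rfloor$ nodes of block $e$. Call $x\in V_0$ a \emph{candidate} if, outside $V_0$, it has exactly $h$ in-neighbours in block $a$ and exactly $h$ out-neighbours in block $b$. These events are independent. By \eqref{eq:scales}, each has probability at least $(c\Delta/h)^{2h}e^{-C\Delta}=N^{-1+\delta+o(1)}$. So w.h.p.\ there are at least $N^{\delta/2}$ candidates.

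The edges with both ends outside $V_0$ are still unexposed. Starting from the $h$ out-neighbours of a candidate $x$, explore these edges forwards, breadth first, for $i'$ generations. Suppose that a generation has $z_k$ nodes in block $k$. Then the next has a binomial number in block $l$, with mean $(1+o(1))\Delta\sum_kz_kB_{kl}\pi_l$, which is either zero or diverges. By Chebyshev's inequality, with probability $1-o(1)$ the last generation $S^+(x)$ has $(1+o(1))h\Delta^{i'}w_{i'}^+(b)$ nodes. Exploring backwards from the in-neighbours likewise gives a set $S^-(x)$ of $(1+o(1))h\Delta^iw_i^-(a)$ nodes. By Markov's inequality, w.h.p.\ at least half of the candidates have both properties.

Balls of radius $3m$ have polylogarithmic size, so we can choose $j$ of these candidates at mutual distances greater than $3m$. The normalised indicators of their sets $S^-(x)$ are orthonormal, as are those of their sets $S^+(x)$. The compression of $A^m$ to these two families is diagonal. Every node of $S^-(x)$ is joined to every node of $S^+(x)$ by a walk of length $m$. Each diagonal entry is therefore at least
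\[
\sqrt{|S^-(x)|\,|S^+(x)|}=(1-\delta+o(1))\tfrac12\kappa_m\Gamma .
\]
This proves the bound on $\sigma_j(A^m)$. Since $A^m-E^m=\sum_{k<m}E^kQA^{m-1-k}$ has rank at most $md$, we also have $\|E^m\|\ge\sigma_{md+1}(A^m)$.

For $\sigma_j(A)$, require instead that a candidate has $\lfloor(1-\delta)L\rfloor$ out-neighbours in block $b$ outside $V_0$. Let $S^+(x)$ be this set and $S^-(x)=\{x\}$, and argue in the same way. \qed

\medskip
We record a consequence for the thresholds. If $\Delta$ is of the order of $\Delta_{m,j}$, then $L/\ell_N\to(m+2)/m$ for $m\ge2$, and $L/\ell_N\to2$ for $m=1$. Moreover, $L$ is of order $\ell_N$ throughout the range of Proposition~\ref{prop:norm}(b). Put $\Xi_m=\frac12\kappa_m\Gamma/\Delta^m$ for $m\ge2$ and $\Xi_1=\sqrt L/\Delta$. In that range, \eqref{eq:thr} gives
\begin{equation}\label{eq:ratio}
\begin{aligned}
\limsup\Xi_m&<\sigma_j(T^m)&&\text{if }\Delta\ge(1+\varepsilon)\Delta_{m,j},\\
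\liminf\Xi_m&>\sigma_j(T^m)&&\text{if }\Delta\le(1-\varepsilon)\Delta_{m,j}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Standard perturbation bounds do not suffice, because $\|X\|$ may diverge. Instead we expand the singular vectors in words in $X$ and $X^\top$. Series expansions of eigenvectors, combined with moment bounds, were used at larger degrees by \citet{ekyy}, \citet{ebw} and \citet{ccf}. We first bound the individual words.

\begin{lemma}\label{lem:words}
(i) W.h.p., $\|X^jZ\|$ and $\|(X^\top)^jZ\|$ are at most $\sqrt N\Delta^{-j/4}$ for all $j\ge1$.

(ii) Fix $\omega,D>0$. Each node $i$ has the following property with probability at least $1-e^{-D\tau}$. For every word $w$ of length $k$ in $X,X^\top$, the entries of $(wZ)_i$ are bounded in absolute value by $C_D$ if $k=1$, and by $\Delta^{-k/20}$ if $2\le k\le\omega\tau$.
\end{lemma}

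\begin{proof}
Let $z$ be a column of $Z$.

(i) By \eqref{eq:dense} we may assume $\Delta\le\log N$. For $j>\log N$, use Proposition~\ref{prop:norm}(a). For $j\le\log N$, expand $\mathbb E(E^jz)_i^2$ over systems of two walks. These have $R\le2$ and, if admissible, $v\le j$. Lemma~\ref{lem:count} gives $\mathbb E\|X^jZ\|_F^2\le N(C/\Delta)^j$. By Markov's inequality, the total failure probability is at most $\sum_{j\ge1}(C/\sqrt\Delta)^j=o(1)$. The same argument applies to $X^\top$.

(ii) The case $k=1$ is a Chernoff bound. For $k\ge2$, let $h=2\lceil\tau/(2k)\rceil$ and $n=kh$, so that $\tau\le n\le(2\omega+1)\tau$. We show that
\begin{equation}\label{eq:mom}
\mathbb E(wz)_i^h\le(C\Delta^{-1/10})^n .
\end{equation}
For $\Delta>\log^2N$ this follows from Lemma~\ref{lem:count}(iii). Otherwise, since $n\le C\Delta$, it suffices by Lemma~\ref{lem:count}(ii) to show that $v+R\le9n/10$ for admissible systems.

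Call a step \emph{cheap} if it is an up step, a surplus step, or a down step that is not first in its run. If there are $b$ cheap steps, then $v+R\le n-b$. Call a step \emph{late} if it is not first in its walk. There are $n-h\ge n/2$ late steps, of three kinds.
\begin{itemize}
\item A late step that is not fresh is either cheap or begins a run. In the second case it follows an up or surplus step. There are at most $2b$ such steps.
\item A late fresh step from the root follows an up or surplus step. There are at most $b$ of these.
\item Any other fresh step creates an edge that does not touch the root. The second use of this edge is a late step that is not fresh. There are at most $2b$ of these.
\end{itemize}
Hence $n/2\le5b$, which proves \eqref{eq:mom}.

Markov's inequality gives $\mathbb P(|(wz)_i|>\Delta^{-k/20})\le(C\Delta^{-1/20})^n$. There are $2^k\le2^n$ words of length $k$. The total failure probability is at most $K\omega\tau(2C\Delta^{-1/20})^\tau=o(e^{-D\tau})$.
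\end{proof}

Put $U=Z\su/\sqrt N$ and $V=Z\sv/\sqrt N$, so that $U^\top U$ and $V^\top V$ tend to $I$. Write $B=\su S\sv^\top$ with $S$ invertible. Then $P=USV^\top$. The matrix $\Lambda_0=S\sv^\top\Pi\su$ is invertible by Assumption~\ref{a2}, and $\ff=\su\Lambda_0^{-1}$. We work on the event in Lemma~\ref{lem:words}(i). With $\eta=C\Delta^{-1/4}$, it gives
\begin{equation}\label{eq:eta}
\|X^jU\|,\ \|X^jV\|,\ \|(X^\top)^jU\|,\ \|(X^\top)^jV\|\le\eta^j\qquad(j\ge1).
\end{equation}
We repeatedly use the identity
\begin{equation}\label{eq:duh}
M^t=X^t+\sum_{j=0}^{t-1}X^jPM^{t-1-j}.
\end{equation}
By induction on $t$, it shows that for fixed $t$, uniformly over unit vectors $y$ that are constant on blocks,
\begin{equation}\label{eq:block}
\|M^ty-P^ty\|+\|(M^\top)^ty-(P^\top)^ty\|=o(1).
\end{equation}
Note also that $\sigma_j(P^t)\to\sigma_j(T^t)$. From now on, $\hat\Sigma$ contains the leading singular values of $M^m$, and $\hat\sigma=\sigma_d(M^m)$.

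\begin{lemma}\label{lem:inv}
Under \eqref{eq:eta}, there are matrices $\Lambda=\Lambda_0+o(1)$, $\bar U=\sum_{j\ge0}X^jU\Lambda^{-j}$ and $G$, with $\|G\|\le C$, such that for every $m\ge1$,
\begin{equation}\label{eq:dec}
M^m=\bar U\Lambda^mG+X^m+\sum_{j\ge0}X^jUH^{(j)},\qquad
\|H^{(j)}\|\le\begin{cases}(C\eta)^{m-j},&j<m,\\ C^{j-m+1},&j\ge m.\end{cases}
\end{equation}
Moreover, $\hat\sigma\ge c_0^m$. The constants $C$ and $c_0\in(0,1)$ do not depend on $m$.
\end{lemma}

\begin{proof}
On the ball $\|\Lambda-\Lambda_0\|\le\sigma_d(\Lambda_0)/2$, the map $\Lambda\mapsto\sum_{j\ge0}SV^\top X^jU\Lambda^{-j}$ is continuous and takes values within $o(1)$ of $\Lambda_0$. By Brouwer's theorem it has a fixed point $\Lambda=\Lambda_0+o(1)$. Then $X\bar U=(\bar U-U)\Lambda$ and $P\bar U=U\Lambda$, so $M\bar U=\bar U\Lambda$. Since $\|\bar U-U\|=O(\eta)$, we obtain $\hat\sigma\ge\sigma_d(\bar U\Lambda^m)/\|\bar U\|\ge c_0^m$.

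The same construction for $M^\top$ gives $\bar V=\sum_{j\ge0}(X^\top)^jV\Lambda'^{-j}$, with $M^\top\bar V=\bar V\Lambda'$ and $\|\Lambda'^{-1}\|\le C$. The matrix $\bar V^\top\bar U=\sv^\top\Pi\su+o(1)$ has a bounded inverse. Put $G=(\bar V^\top\bar U)^{-1}\bar V^\top$ and $\Psi=I-\bar UG$. Then $\bar V^\top M^t\Psi=0$ for all $t\ge0$. Thus $a_t:=SV^\top M^t\Psi$ satisfies
\[
a_t=-S\sum_{k\ge1}(\Lambda'^{-k})^\top V^\top X^kM^t\Psi,\qquad M^t\Psi=X^t\Psi+\sum_{j<t}X^jUa_{t-1-j},
\]
where the second identity follows from \eqref{eq:duh}. Substitute it into the first, and use $\|V^\top X^l\|\le\eta^l$. This gives
\[
\|a_t\|\le C_1\eta\Big(\eta^t+\sum_{j<t}\eta^j\|a_{t-1-j}\|\Big).
\]
By induction, $\|a_t\|\le C_1(1+C_1)^t\eta^{t+1}$. Finally,
\[
M^m=\bar U\Lambda^mG+M^m\Psi,\qquad X^m\Psi=X^m-\sum_{j\ge m}X^jU\Lambda^{m-j}G .
\]
So \eqref{eq:dec} holds with $H^{(j)}=a_{m-1-j}$ for $j<m$ and $H^{(j)}=-\Lambda^{m-j}G$ for $j\ge m$.
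\end{proof}

\begin{proposition}\label{prop:row}
Assume (C1) or (C2), and fix $D>0$. Put $\zeta_i=\big((XZ)_i\ff,\ (X^\top Z)_i\fg\big)$. W.h.p.\ there are $d\times d$ orthogonal matrices $O_1,O_2$ and a set $\mathcal B$ of at most $Ne^{-D\tau}$ nodes such that $W=\sqrt N[\hat UO_1\,|\,\hat VO_2]$ satisfies
\[
\sum_{i=1}^N\|W_i-\mu_{\theta_i}\|^2=o(N),\qquad\max_{i\notin\mathcal B}\|W_i-\mu_{\theta_i}-\zeta_i\|=o(1),\qquad\max_{i\notin\mathcal B}\|\zeta_i\|\le C_D .
\]
If $\Delta\ge\log N$, the failure probability is $O(N^{-D})$.
\end{proposition}

\begin{proof}
\emph{Step 1: a spectral gap.} We show that w.h.p.
\begin{equation}\label{eq:gap}
\|X^m\|\le q_0^m\hat\sigma\qquad\text{for a constant }q_0\in(0,1).
\end{equation}
Under (C2), Proposition~\ref{prop:norm}(a) gives $\|X^m\|\le(C/\sqrt\Delta)^m+(C/\sqrt{C_*})^m$. This is at most $(c_0/2)^m$ if $C_*$ is large enough. Under (C1), \eqref{eq:block} gives $\hat\sigma\ge\sigma_d(T^m)-o(1)$. If $\Delta\le(\log N)^{3/4}$, then \eqref{eq:gap} follows from Proposition~\ref{prop:norm}(b) and \eqref{eq:ratio}. For larger $\Delta$, Proposition~\ref{prop:norm}(a) gives $\|X^m\|=o(1)$. When $\Delta\ge\log N$, both \eqref{eq:eta} and \eqref{eq:gap} hold with probability $1-O(N^{-D})$, by \eqref{eq:dense}.

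\emph{Step 2: the expansion.} Insert \eqref{eq:dec} into $\hat U=M^m\hat V\hat\Sigma^{-1}$. With $O=\Lambda^mG\hat V\hat\Sigma^{-1}$, we get
\[
\hat U=Y+X^m\hat V\hat\Sigma^{-1},\qquad Y=\sum_{j\ge0}X^jUY^{(j)},\qquad Y^{(j)}=\Lambda^{-j}O+H^{(j)}\hat V\hat\Sigma^{-1}.
\]
Since $\hat\sigma\ge c_0^m$, we have $\|H^{(j)}\|/\hat\sigma\le C^{j+1}$ for all $j$. For $j=0,1$ this ratio is $O(\eta)$, because $m\ge2$. Hence $\|Y-\bar UO\|=O(\eta)$. By \eqref{eq:gap}, $\|Y\|\le2$, and so $\|O\|\le3$. Therefore
\begin{equation}\label{eq:coef}
\|Y^{(j)}\|\le C^{j+1},\qquad Y^{(0)}=O+o(1),\qquad Y^{(1)}=\Lambda_0^{-1}O+o(1).
\end{equation}
In the same way, $\hat V=Y'+(X^\top)^m\hat U\hat\Sigma^{-1}$, where $Y'$ is a series in the matrices $(X^\top)^jV$ with coefficients of norm at most $C^{j+1}$. Iterating the two equations gives
\[
\hat U=Y+X^mY'\hat\Sigma^{-1}+X^m(X^\top)^mY\hat\Sigma^{-2}+\cdots,
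\]
which converges by \eqref{eq:gap}.

Now expand $Y$ and $Y'$. The term with $\hat\Sigma^{-t}$ and index $j$ has the form $N^{-1/2}wZ\,\Theta$, where $w$ is a word of length $k=tm+j$ and $\|\Theta\|\le C^{j+1}c_0^{-mt}\le C^{k+1}$. By \eqref{eq:eta} and \eqref{eq:gap}, the norm of the whole term is at most
\begin{equation}\label{eq:term}
Cq_0^{mt}(C\eta)^j\le Cq_0^k .
\end{equation}
There are at most $k+1$ terms of each length $k$.

The terms with $j\ge1$ have total norm $O(\eta)$. In a term with $j=0$ and $t\ge1$, the last power $X^m$ or $(X^\top)^m$ acts directly on $V$ or $U$. Its norm is thus at most $Cq_0^{m(t-1)}(\eta/c_0)^m$. It follows that $\|\hat U-UO\|=o(1)$. Hence $O^\top O=I+o(1)$, and $OO_1=I+o(1)$ for some orthogonal $O_1$. Together with the same argument for $\hat V$, this proves the first claim.

\emph{Step 3: individual rows.} Choose $\omega$ with $q_0^\omega\le e^{-(D+3)}$. By \eqref{eq:term}, the sum of the terms of length $k>\omega\tau$ has squared Frobenius norm at most $q_0^{\omega\tau}\le e^{-(D+3)\tau}$. So at most $Ne^{-(D+1)\tau}$ of its rows have norm above $e^{-\tau}/\sqrt N$. Put these nodes in $\mathcal B$, and do the same for $\hat V$.

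Add to $\mathcal B$ the nodes that lack the property in Lemma~\ref{lem:words}(ii), applied with $2D+1$ in place of $D$. By Markov's inequality there are at most $Ne^{-(D+1)\tau}$ of them, except with probability $e^{-D\tau}$. Then $|\mathcal B|\le Ne^{-D\tau}$.

For $i\notin\mathcal B$, the terms of length $2\le k\le\omega\tau$ contribute at most $\sum_{k\ge2}(k+1)C^{k+1}\Delta^{-k/20}=o(1)$ to row $i$ of $\sqrt N\hat UO_1$. Since $m\ge2$, the only terms of lengths $0$ and $1$ are $UY^{(0)}$ and $XUY^{(1)}$. By \eqref{eq:coef}, they contribute $\su_{\theta_i}+(XZ)_i\su\Lambda_0^{-1}+o(1)$. The argument for $\hat V$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scaling and rotation do not affect \eqref{eq:km}, so we may cluster the rows of $W$. By Proposition~\ref{prop:row}, the optimal objective is $o(N)$. The triangle inequality then gives $\sum_i\|\hat\nu_{\hat\theta_i}-\mu_{\theta_i}\|^2=o(N)$. The $\mu_a$ are distinct and the blocks have linear size. After relabelling, we therefore have
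\begin{equation}\label{eq:centres}
\hat\nu_a=\mu_a+o(1)\quad\text{for all }a,\qquad \mis=|\{i:\hat\theta_i\ne\theta_i\}|=o(N).
\end{equation}
For $\theta_i=a\ne b$, put $\xi_{ib}=\langle\zeta_i,\mu_b-\mu_a\rangle$. Every node is assigned to a nearest centre. So for $i\notin\mathcal B$ and any fixed $\delta'>0$,
\begin{equation}\label{eq:sand}
\hat\theta_i=b\ \Longrightarrow\ \xi_{ib}\ge\gamma_{ab}-\delta',\qquad\qquad\xi_{ib}\ge\gamma_{ab}+\delta'\ \Longrightarrow\ \hat\theta_i\ne a .
\end{equation}
With $\alpha,\beta$ as in \eqref{eq:J}, we have
\begin{equation}\label{eq:xi}
\Delta\xi_{ib}=\sum_j\big(\alpha_{\theta_j}E_{ij}+\beta_{\theta_j}E_{ji}\big).
\end{equation}

(c) Here $\tau=\log N$, so $\mathcal B$ is empty if $D>1$. Bernstein's inequality gives $\mathbb P(\xi_{ib}\ge\gamma_{ab}/2)\le e^{-c\Delta}$. A union bound completes the proof.

(a) By passing to subsequences and using (c), we may assume $\Delta=O(\log N)$. Then $\tau\ge c\Delta$, and we can choose $D$ so that $|\mathcal B|\le Ne^{-3J\Delta}$. Since $\rho\to0$, \eqref{eq:xi} gives, for every real $t$,
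\begin{equation}\label{eq:cgf}
\Delta^{-1}\log\mathbb E\exp(t\Delta\xi_{ib})\to\psi_{ab}(t).
\end{equation}
For small $\delta'$, the Chernoff bound yields $\mathbb P(\xi_{ib}\ge\gamma_{ab}-\delta')\le e^{-(1-\delta/2)J\Delta}$. The claim follows from \eqref{eq:sand} and Markov's inequality.

(b) We may assume $\delta<\varepsilon$, and we choose $D$ as in (a). Let $(a,b)$ attain the minimum in \eqref{eq:J}. The definitions of $\ff$ and $\fg$ give
\[
\sum_c\pi_c\{(B_{bc}-B_{ac})\alpha_c+(B_{cb}-B_{ca})\beta_c\}=2\gamma_{ab}.
\]
If some $\alpha_c$ or $\beta_c$ is positive, then $\psi_{ab}'(t)\to\infty$ as $t\to\infty$, because $B$ is positive. Otherwise the last identity shows that $\lim_{t\to\infty}\psi_{ab}'(t)\ge2\gamma_{ab}$. In both cases the Legendre transform of $\psi_{ab}$ is finite, and hence continuous, near $\gamma_{ab}$, where it equals $J$.

Take a set $V_1$ of $\lfloor N/\Delta\rfloor$ nodes of block $a$. For $i\in V_1$, define $\xi'_{ib}$ by omitting the terms $j\in V_1$ from \eqref{eq:xi}. These variables are independent and still satisfy \eqref{eq:cgf}, whose limit is finite and smooth. For small $\delta'$, the G\"artner--Ellis theorem gives
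\[
\mathbb P(\xi'_{ib}>\gamma_{ab}+2\delta')\ge e^{-(1+\delta/2)J\Delta}.
\]
The number of $i\in V_1$ for which this event occurs is binomial with diverging mean. So w.h.p.\ it is at least $2Ne^{-(1+\delta)J\Delta}$.

The number of edges between $i$ and $V_1$ has bounded mean, so $\mathbb P(|\xi_{ib}-\xi'_{ib}|>\delta')\le e^{-4J\Delta}$. W.h.p.\ at most $Ne^{-3J\Delta}$ nodes are of this kind. We discard them and the nodes of $\mathcal B$, and apply \eqref{eq:sand} to the rest.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

\begin{proof}
The rule is unchanged when $\hat W$ is replaced by $W$. The sum of the squared degrees has mean $O(N\Delta^2)$. By \eqref{eq:centres} and the Cauchy--Schwarz inequality, w.h.p.\ only $o(N\Delta)$ edges touch misclustered nodes. The edge counts between the true blocks concentrate, so $\hat\lambda/\Delta\to\lambda$ in probability.

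The centres satisfy $\hat\nu_a^+=(B\Pi)_a\ff+o(1)$ and $\hat\nu_a^-=(B^\top\Pi)_a\fg+o(1)$. The two linear maps are therefore right multiplication by $\Delta(\ff^{-1}+o(1))$ and $\Delta(\fg^{-1}+o(1))$. Let $x_i=((AZ)_i,(A^\top Z)_i)$. Proposition~\ref{prop:row} gives $x_i=O(\Delta)$ and $y_i=x_i+o(\Delta)$, uniformly over $i\notin\mathcal B$. If such a node lies in block $a$ and receives label $b$, then
\[
\sum_c\big\{x_{ic}\log(\lambda_{bc}/\lambda_{ac})-\Delta(\lambda_{bc}-\lambda_{ac})\big\}\ge-o(\Delta).
\]
The $x_{ic}$ are independent binomial variables, and $\mathbb Ee^{zx_{ic}}\le\exp\{\Delta(\lambda_{ac}+o(1))(e^z-1)\}$. A Chernoff bound, optimised over $t\in[0,1]$, shows that the displayed event has probability at most $e^{-(J_*-o(1))\Delta}$. Now apply Markov's inequality. For large $D$, the set $\mathcal B$ is empty if $\Delta\ge\log N$, and has at most $Ne^{-J_*\Delta}$ nodes otherwise.
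\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\begin{proof}
(a) The statement under (C1) follows from the first claim of Proposition~\ref{prop:row}. Suppose that $\Delta\le(1-\varepsilon)\Delta_{m,d}$, and put $\sigma=\sigma_d(T^m)$. By Proposition~\ref{prop:norm}(b) and \eqref{eq:ratio}, w.h.p.\ $\hat\sigma\ge(1+c)\sigma$. By \eqref{eq:block},
\[
\hat\Sigma\hat V^\top v=\hat U^\top M^mv=\sigma\hat U^\top u+o(1),\qquad\hat\Sigma\hat U^\top u=\sigma\hat V^\top v+o(1).
\]
Taking norms and adding gives $c\sigma(\|\hat U^\top u\|+\|\hat V^\top v\|)=o(1)$.

(b) Now w.h.p.\ $\hat\sigma\ge(1+2c_1)\sigma_1(T^m)$ for a constant $c_1>0$. Let $M_0=A_0/\Delta$, with $A_0$ as in Appendix~\ref{app:norm} and $\delta=1$. By \eqref{eq:trim}, $\|M_0^m\|=\sigma_1(T^m)+o(1)\le\hat\sigma/(1+c_1)$.

Let $t=\lceil(\log\log N)^2\rceil$, and let $\mathcal C$ be any set of nodes. The vectors $(M^m(M^\top)^m)^t\mathbf 1_{\mathcal C}$ and $(M_0^m(M_0^\top)^m)^t\mathbf 1_{\mathcal C}$ have entries at most $(\log N)^{2mt}$. They differ only within distance $2mt$ of an atypical node, and so in at most $Ne^{-c\Delta}(1+\log N)^{2mt}$ coordinates. Since $t\log\log N=o(\Delta)$,
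\[
\|\hat U^\top\mathbf 1_{\mathcal C}\|\le\hat\sigma^{-2t}\big\|(M^m(M^\top)^m)^t\mathbf 1_{\mathcal C}\big\|\le\sqrt N\big((1+c_1)^{-2t}+e^{-c\Delta/3}\big)\le\frac{\sqrt N}{\log^2N}.
\]
The same bound holds for $\hat V$, and both hold for all $\mathcal C$ simultaneously.

The $k$-means partition maximises $\sum_a\|\hat W^\top\mathbf 1_{\mathcal C_a}\|^2/|\mathcal C_a|$, where the sum is over its non-empty classes $\mathcal C_a$. If all $K$ classes have at least $N/\log N$ nodes, this quantity is at most $2K/\log^3N$.

On the other hand, choose the sign of the first column of $\hat U$ so that its positive entries $x_1\ge x_2\ge\cdots$ satisfy $\sum_jx_j^2\ge1/2$. Then $jx_j^2\ge1/(2+2\log N)$ for some $j$. Any partition that has the corresponding $j$ nodes as a class attains a value of at least $jx_j^2$. An optimal partition therefore has a class with fewer than $N/\log N$ nodes. Under any relabelling, all but $N/\log N$ nodes of some block are misclustered.
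\end{proof}

\subsection{Proof of Corollary~\ref{cor:cp}}\label{app:cp}

\begin{proof}
Assumption~\ref{a3} follows from \eqref{eq:cp}. In case (a), $B$ is invertible, so Assumption~\ref{a2} holds with $d=2$. By \eqref{eq:thr}, $\Delta_{2,2}=x_2\sqrt{\ell_N}$ and $\Delta_{1,2}=x_1\sqrt{\ell_N}$. The inequality $\sigma_2(T^2)\ge\sigma_2(T)^2$ gives $x_1\ge\sqrt2\,x_2$.

In case (b), $T$ is symmetric, has rank one and has trace $\sigma$. Thus Assumption~\ref{a2} holds with $d=1$, and $\Delta_{2,1}=\sqrt{\ell_N}/\sigma$ and $\Delta_{1,1}=\sqrt{2\ell_N}/\sigma$. In both cases the claims follow from Theorems~\ref{thm:main} and~\ref{thm:conv}.
\end{proof}

\end{document}
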